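# Lower estimates in greedy approximation from a Gram matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Temlyakov's lower estimate $m^{-1/3}$ for the rate of convergence of the Pure Greedy Algorithm on the class $\mathcal A_1(\mathcal D)$, for a suitable dictionary $\mathcal D$ in a real infinite-dimensional Hilbert space. The residuals are written down explicitly, and the verification consists in differentiating $(ns)^\beta/(n+s)$ once. The same example gives every exponent in $(1/4,1/2)$, and also a lower estimate for the Weak Greedy Algorithm with a constant weakness parameter. A second example gives the lower estimate with the exponent $0.1827\ldots$ of Sil'nichenko's upper estimate.

## 1. Introduction

This paper returns to the two lower estimates of V.N. Temlyakov [T2]. Sections 2 and 3 contain a new and complete proof of both. Section 4, which is not needed for that purpose, takes the method to the best possible exponent.

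Let $H$ be a real infinite-dimensional Hilbert space. A dictionary is a set $\mathcal D\subset H$ of unit vectors whose span is dense in $H$.

**Pure Greedy Algorithm (PGA).** Put $f_0:=f$. For $m\ge1$ choose $\varphi_m\in\mathcal D$ maximizing $|\langle f_{m-1},g\rangle|$ over $g\in\mathcal D$, and put
$$f_m:=f_{m-1}-\langle f_{m-1},\varphi_m\rangle\varphi_m,\qquad G_m(f,\mathcal D):=f-f_m .$$

The maximizers exist in all our examples for PGA. By $|f|_{\mathcal A_1(\mathcal D)}$ we denote the least $M$ such that $f$ lies in the closure of the set of finite sums $\sum c_kw_k$ with $w_k\in\mathcal D$ and $\sum|c_k|\le M$. The class $\mathcal A_1(\mathcal D)$ consists of the elements for which such an $M$ exists.

The upper estimate
$$\|f-G_m(f,\mathcal D)\|\le C m^{-\alpha}|f|_{\mathcal A_1(\mathcal D)}\tag{1.1}$$
for an arbitrary dictionary was obtained in [DT] with $\alpha=1/6$ and in [KT] with $\alpha=11/62$. Sil'nichenko [S] proved it with
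$$\alpha_0:=\frac{\gamma}{2(2+\gamma)}=0.1827\ldots,\qquad\text{where}\quad (1+\gamma)^{\frac1{2+\gamma}}\Big(1+\frac1{1+\gamma}\Big)=1+\frac1\gamma,\quad\gamma>1.\tag{1.2}$$
We quote this result in the form given in [KS].

In the other direction, Livshitz [L1] found an example with an exponent smaller than $1/2$. The exponent was lowered to $1/3$ in [T2], to $0.27$ in [LT], and to $0.1898$ in [L2]. Klusowski and Siegel [KS] reached every $\alpha>\alpha_0$. These works develop one construction. The residuals are generated by a recursion with implicitly defined coefficients, and most of the effort goes into the asymptotics of these coefficients and of the resulting inner products. We prove the following theorem without any recursion.

**Theorem 1.1.** *Let $1/4<\alpha<1/2$. There are a dictionary $\mathcal D$ in $H$, a linear combination $f\ne0$ of two elements of $\mathcal D$, and a constant $C>0$ such that PGA has exactly one realization for $f$, and*
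$$\|f-G_m(f,\mathcal D)\|\ge Cm^{-\alpha}|f|_{\mathcal A_1(\mathcal D)},\qquad m=1,2,\dots\tag{1.3}$$

The case $\alpha=1/3$ gives the main theorem of [T2], Theorem 1.1 there. The case $\alpha=0.27$ gives the estimate of [LT].

**Weak Greedy Algorithm (WGA).** Fix $0<t\le1$. Proceed as in PGA, but allow any $\varphi_m\in\mathcal D$ with
$$|\langle f_{m-1},\varphi_m\rangle|\ge t\sup_{g\in\mathcal D}|\langle f_{m-1},g\rangle|,$$
and write $G_m^t(f,\mathcal D):=f-f_m$.

It is known from [T1] that WGA satisfies an estimate of the form (1.1) with $\alpha=t/(4+2t)$ and $C=C(t)$. The second result of [T2], Theorem 1.3 there, is a lower estimate with the exponent $bt$, where $b$ is an absolute constant. Its proof uses a separate construction. In our approach one example serves for both algorithms.

**Theorem 1.2.** *Let $0<t\le 1$ and $t/(2+2t)<\alpha<1/2$. There are a dictionary $\mathcal D$ in $H$, a linear combination $f\neq0$ of two elements of $\mathcal D$, and a constant $C>0$ such that for some realization of WGA*
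$$\|f-G^t_m(f,\mathcal D)\|\ge Cm^{-\alpha}|f|_{\mathcal A_1(\mathcal D)},\qquad m=1,2,\dots$$

Taking $\alpha=t/2$ for $t<1$ and $\alpha=1/3$ for $t=1$, we obtain the second result of [T2] with $b=1/2$.

Finally, a different choice of the initial data in the same construction gives the following.

**Theorem 1.3.** *The conclusion of Theorem 1.1 holds for $\alpha=\alpha_0$.*

This contains the main theorem of [KS] and adds the endpoint, which I have not found in the literature. Together with the upper estimate of [S], it shows that the worst-case error of PGA on $\mathcal A_1(\mathcal D)$ has the exact order $m^{-\alpha_0}$. None of the results quoted above is used in our proofs.

Three ideas are taken from the construction of [L1] and [T2]:

- the residuals and the dictionary are built together;
- each step brings in a new orthogonal direction;
- an extra dictionary element, almost orthogonal to $f$, places $f$ in $\mathcal A_1(\mathcal D)$.

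Equation (1.2) is Sil'nichenko's, and the sharpness of his exponent up to an arbitrarily small loss is due to [KS]. Describing a worst case by a Gram matrix is a familiar device in optimization; see [DrT]. The contribution here is the correction (2.4) below and the two kernels to which it is applied.

## 2. General construction

Consecutive residuals of a greedy algorithm satisfy $\langle x_{n-1},x_n\rangle=\|x_n\|^2$. Suppose that a sequence $\{y_n\}$ satisfies only $\langle y_{n-1},y_n\rangle\ge\|y_n\|^2$. Then we can restore equality by lengthening each $y_n$ in a new orthogonal direction, and this changes no inner product between different terms.

**Lemma 2.1.** *Let $0<t\le1$ and $N\ge2$. Let $\{y_n\}_{n\ge N-1}$ be elements of a real Hilbert space $Y$, and put $K(n,k):=\langle y_n,y_k\rangle$. Assume that there are numbers $q_n>0$ and $B$ such that for all $n,k\ge N$*
$$K(n,n-1)\ge K(n,n),\qquad K(n,n-1)-K(n,n+1)=q_n^2,\tag{2.1}$$
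$$t\,|K(n,k)-K(n,k+1)|<q_nq_k\qquad\text{if } k\ne n-1,\ k\neq n,\tag{2.2}$$
$$|K(n,N)|\le Bq_n.\tag{2.3}$$
*Then there are a dictionary $\mathcal D$ in $H$, a linear combination $f\ne0$ of two of its elements, and a realization of WGA such that*
$$\|f-G_m^t(f,\mathcal D)\|\ge\|y_{N+m}\|,\qquad m\geq 1.$$
*If $t=1$, this is the only realization of PGA for $f$.*

*Proof.* Enlarge $Y$ by orthonormal vectors $e_0,e_N,e_{N+1},\dots$ orthogonal to $Y$. For $n\ge N$ define
$$x_n:=y_n+\big(K(n,n-1)-K(n,n)\big)^{1/2}e_n,\qquad g_n:=\frac{x_n-x_{n+1}}{q_n}.\tag{2.4}$$
Then
$$\|x_n\|^2=K(n,n-1),\qquad \langle x_n,x_k\rangle=K(n,k)\quad(k\ne n).$$
In particular $\langle x_n,x_{n+1}\rangle=\|x_{n+1}\|^2$, so $g_n\perp x_{n+1}$. Hence, by (2.1),
$$\|x_n-x_{n+1}\|^2=\|x_n\|^2-\|x_{n+1}\|^2=q_n^2.$$
Therefore
$$\|g_n\|=1,\qquad\langle x_n,g_n\rangle=q_n,\qquad x_{n+1}=x_n-\langle x_n,g_n\rangle g_n.\tag{2.5}$$
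We have seen that $\langle x_n,g_k\rangle=0$ for $k=n-1$. For $k\ne n-1,n$ we have $\langle x_n,g_k\rangle=(K(n,k)-K(n,k+1))/q_k$. Thus (2.2) gives
$$t\,|\langle x_n,g_k\rangle|<q_n,\qquad k\ne n.\tag{2.6}$$

Put $f:=x_N$, which is nonzero by (2.5). By (2.3) there is $\epsilon>0$ such that $\epsilon|\langle x_n,f\rangle|<q_n$ for all $n\ge N$. Define
$$h:=\frac{e_0+\epsilon f}{\|e_0+\epsilon f\|},\qquad \mathcal D:=\{e_0,h,g_N,g_{N+1},\dots\}.$$
Then $f\in\operatorname{Span}(e_0,h)$. Since $\|e_0+\epsilon f\|\ge1$, we also have
$$\langle x_n,e_0\rangle=0,\qquad|\langle x_n,h\rangle|<q_n.\tag{2.7}$$
By (2.5)–(2.7), $g_n$ is an admissible choice of WGA for the residual $x_n$, and for $t=1$ it is the only one. So $f_m=x_{N+m}$, and $\|x_{N+m}\|\ge\|y_{N+m}\|$.

The closed span of $\mathcal D$ is separable and contains all the $x_n$. Embed it isometrically in $H$, and add to $\mathcal D$ an orthonormal basis of its orthogonal complement, if that is nonzero. The added elements are orthogonal to all the $x_n$ and do not affect the argument. $\square$

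The element $f$ of the lemma has $0<|f|_{\mathcal A_1(\mathcal D)}<\infty$. So, for each of our theorems, it is enough to find a sequence satisfying (2.1)–(2.3) and $\|y_n\|\ge cn^{-\alpha}$ with some $c>0$.

## 3. Specification of the sequence

Let $0<\alpha<1/2$ and $\beta:=1/2-\alpha$. In $Y=L_2(0,\infty)$ take
$$y_s(\xi):=s^\beta e^{-s\xi},\qquad s>0.$$
Then
$$K(n,s)=\frac{(ns)^\beta}{n+s},\qquad\|y_n\|=2^{-1/2}n^{-\alpha}.$$
Differentiation gives
$$-\frac{\partial K}{\partial s}(n,s)=(ns)^{\beta-1}(1-z)(z-\beta),\qquad z:=\frac{s}{n+s}\in(0,1).\tag{3.1}$$
We draw two conclusions from this formula.

First, if $|s-n|\le1$ and $n\to\infty$, then $z\to1/2$, and the right side of (3.1) is $(\alpha/2+o(1))n^{2\beta-2}$, uniformly in $s$. Integrating over $[n-1,n]$ and over $[n-1,n+1]$, we see that (2.1) holds for all large $n$, with
$$q_n^2=(\alpha+o(1))\,n^{2\beta-2}.\tag{3.2}$$

Second,
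$$-\beta\le(1-z)(z-\beta)\le z(1-z)\le1/4.$$
Integrating (3.1) over $[k,k+1]$, we get for all $n,k\geq 1$
$$|K(n,k)-K(n,k+1)|\le\max(\beta,1/4)\,(nk)^{\beta-1}.\tag{3.3}$$

**3.1. Proof of Theorem 1.1.** Here $\beta<1/4<\alpha$. By (3.2) we can choose $N$ so that, for $n\ge N$, (2.1) holds and $q_n>\frac12n^{\beta-1}$. Then (3.3) gives
$$|K(n,k)-K(n,k+1)|\le\tfrac14(nk)^{\beta-1}<q_nq_k,\qquad n,k\ge N.$$
Also,
$$0<K(n,N)\le N^\beta n^{\beta-1}<2N^\beta q_n.$$
These are (2.2) with $t=1$ and (2.3). Lemma 2.1 yields
$$\|f-G_m(f,\mathcal D)\|\ge2^{-1/2}(N+m)^{-\alpha},$$
and (1.3) follows. $\square$

**3.2. Proof of Theorem 1.2.** The assumption $\alpha>t/(2+2t)$ is equivalent to $\alpha>t\beta$, and it implies $\alpha>t/4$. Hence
$$\mu:=t\max(\beta,1/4)<\alpha.$$
Choose $N$ so that, for $n\ge N$, (2.1) holds and $q_n>\mu^{1/2}n^{\beta-1}$. Then (2.2) follows from (3.3), and (2.3) holds with $B=\mu^{-1/2}N^\beta$. It remains to apply Lemma 2.1. $\square$

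## 4. Proof of Theorem 1.3

The inner products in Section 3 have the form $(ns)^{-\alpha}\kappa(\ln(s/n))$ with $\kappa(u)=1/(2\cosh(u/2))$. We now choose $\kappa$ so that, in the limit, (2.2) is an equality on as large a range as possible.

In this section
$$\alpha:=\alpha_0,\qquad\beta:=\frac12-\alpha=\frac1{2+\gamma},\qquad L:=\ln(1+\gamma).$$
After taking logarithms, the equation in (1.2) reads
$$\ln(1+\gamma)=(2+\gamma)\ln\Big(1+\frac1{\gamma(2+\gamma)}\Big).$$
The left side increases and the right side decreases. Their values are $0.69\ldots$ and $0.86\ldots$ at $\gamma=1$, and $0.78\ldots$ and $0.74\ldots$ at $\gamma=6/5$. So the root is unique, and
$$1<\gamma<6/5,\qquad1/6<\alpha<3/16,\qquad L<4/5.\tag{4.1}$$
We shall use the identities
$$\gamma\beta=2\alpha,\qquad(1+\gamma)\beta=\tfrac12+\alpha,\qquad1-e^{-\beta L}=e^{-2L}.\tag{4.2}$$
The last one is another form of the equation in (1.2).

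**4.1. The kernel.** Let $\kappa$ be the even function given by
$$\kappa(u):=\begin{cases}(1+\gamma)e^{\alpha u}-\gamma e^{u/2},&0\le u\le L,\\ \gamma e^{-u/2},&u>L.\end{cases}$$
For $u>0$ put
$$P(u):=e^{-u/2}\big(\alpha\kappa(u)-\kappa'(u)\big),\qquad Q(u):=-e^{u/2}\big(\alpha\kappa(u)+\kappa'(u)\big).$$
From (4.2) we find
$$\begin{aligned}P(u)&=2\alpha,& Q(u)&=2\alpha e^{L+u}(1-e^{-\beta u}),&&0<u<L,\\ P(u)&=2\alpha e^{L-u},& Q(u)&=2\alpha,&&u>L.\end{aligned}\tag{4.3}$$
By the last identity in (4.2), the one-sided limits of $Q$ at $L$ agree. The same is clear for $P$. Since
$$2\alpha\kappa=e^{u/2}P-e^{-u/2}Q,\qquad-2\kappa'=e^{u/2}P+e^{-u/2}Q,$$
the function $\kappa$ is continuously differentiable on $(0,\infty)$ and decreases there. Moreover, $\kappa(0)=1$ and $\kappa'(0+)=-\alpha$. Using also $\gamma<3/2$ and $e^{L/2}<3/2$, we obtain for $u>0$
$$0<P(u)\le2\alpha,\qquad0\le Q(u)\le2\alpha,\qquad0<\kappa(u)\le\min\big(1,\tfrac32e^{-u/2}\big).\tag{4.4}$$

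**Lemma 4.1.** *There are vectors $v_u$, $u\in\mathbb R$, in a real Hilbert space such that $\langle v_u,v_w\rangle=\kappa(u-w)$.*

*Proof.* Let $I(\omega):=\int_0^\infty\kappa(u)\cos\omega u\,du$. The function $\kappa/4-\kappa''$ equals $(\frac12+\alpha)^2e^{\alpha u}$ on $(0,L)$ and vanishes on $(L,\infty)$. Two integrations by parts give
$$\big(\tfrac14+\omega^2\big)I(\omega)=\alpha+\big(\tfrac12+\alpha\big)^2\int_0^Le^{\alpha u}\cos\omega u\,du.\tag{4.5}$$
Write $e^{\alpha u}=1+(e^{\alpha u}-1)$. The inequality $(\sin x)/x\ge-1/\pi$, the convexity of $e^{\alpha u}$, and (4.1) give
$$\int_0^Le^{\alpha u}\cos\omega u\,du\ge-\frac L\pi-\frac L2(e^{\alpha L}-1)\ge-\frac45\Big(\frac1\pi+\frac{e^{0.15}-1}2\Big)>-\frac13.$$
As $(\frac12+\alpha)^2<\frac12$ and $\alpha>\frac16$, the right side of (4.5) is positive. It is also bounded. So $I$ is positive and integrable, and Fourier inversion gives
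$$\kappa(u)=\frac2\pi\int_0^\infty I(\omega)\cos\omega u\,d\omega.$$
Thus we may take $v_u(\omega):=(2I(\omega)/\pi)^{1/2}(\cos\omega u,\sin\omega u)$ in $L_2((0,\infty);\mathbb R^2)$. $\square$

**4.2. The sequence.** For $s\ge1$ define
$$a(s):=s^{-\alpha}\exp(2s^{-1/2}),\qquad b(s):=s^{-1/2}a(s),\qquad y_s:=a(s)\,v_{\ln s}.$$
Then $\|y_n\|\ge n^{-\alpha}$, the function $b$ decreases, and $-sa'(s)/a(s)=\alpha+s^{-1/2}$. The bounded factor $\exp(2s^{-1/2})$ provides the margin that absorbs the discretization errors.

With $u:=|\ln(s/n)|$ we have $K(n,s)=a(n)a(s)\kappa(u)$ and
$$-\frac{\partial K}{\partial s}(n,s)=b(n)b(s)\Psi(n,s),\tag{4.6}$$
where
$$\Psi(n,s)=\begin{cases}P(u)+s^{-1/2}e^{-u/2}\kappa(u),&s>n,\\-Q(u)+s^{-1/2}e^{u/2}\kappa(u),&s<n.\end{cases}$$

Let $|s-n|<1$. Then $u=O(1/n)$ and $b(s)=b(n)(1+O(1/n))$. By (4.3),
$$\Psi(n,s)=\begin{cases}2\alpha+n^{-1/2}+O(1/n),&n<s<n+1,\\ n^{-1/2}+O(1/n),&n-1<s<n.\end{cases}$$
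Integrating (4.6), we see that (2.1) holds for large $n$, with
$$q_n^2=b(n)^2\big(2\alpha+2n^{-1/2}+O(1/n)\big).$$
Fix $N$ so large that $\frac32N^{-1/2}\le2\alpha$ and, for $n\ge N$, (2.1) holds and
$$q_n^2>b(n)^2\big(2\alpha+n^{-1/2}\big).\tag{4.7}$$

We check (2.2) with $t=1$. Let $n,k\ge N$ and $k<s<k+1$. There are two cases.

**I. Case $k>n$.** By (4.4), $0<\Psi(n,s)\le2\alpha+k^{-1/2}$.

**II. Case $k<n-1$.** By (4.4), $-2\alpha\le\Psi(n,s)\le\frac32N^{-1/2}\le2\alpha$.

In both cases $|\Psi(n,s)|\le2\alpha+\max(n,k)^{-1/2}$. Since $b(s)\le b(k)$, relations (4.6) and (4.7) give
$$|K(n,k)-K(n,k+1)|\le b(n)b(k)\big(2\alpha+\max(n,k)^{-1/2}\big)<q_nq_k.$$

Finally, (4.4) and (4.7) give, for $n\geq N$,
$$0<K(n,N)\le\tfrac32a(N)N^{1/2}b(n)\le\tfrac32a(N)N^{1/2}(2\alpha)^{-1/2}q_n,$$
which is (2.3). Lemma 2.1 now yields $\|f-G_m(f,\mathcal D)\|\ge(N+m)^{-\alpha_0}$, and Theorem 1.3 is proved. $\square$

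## References

[DT] R.A. DeVore and V.N. Temlyakov, *Some remarks on greedy algorithms*, Adv. Comput. Math. **5** (1996), 173–187.

[DrT] Y. Drori and M. Teboulle, *Performance of first-order methods for smooth convex minimization: a novel approach*, Math. Program. **145** (2014), 451–482.

[KS] J.M. Klusowski and J.W. Siegel, *Sharp convergence rates for matching pursuit*, IEEE Trans. Inform. Theory **71** (2025), no. 7; arXiv:2307.07679.

[KT] S.V. Konyagin and V.N. Temlyakov, *Rate of convergence of Pure Greedy Algorithm*, East J. Approx. **5** (1999), 493–499.

[L1] E.D. Livshitz, *On the rate of convergence of greedy algorithm*, Manuscript (2000), as cited in [T2].

[L2] E.D. Livshits, *Lower bounds for the rate of convergence of greedy algorithms*, Izv. Math. **73** (2009), 1197–1215.

[LT] E.D. Livshitz and V.N. Temlyakov, *Two lower estimates in greedy approximation*, Constr. Approx. **19** (2003), 509–523.

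[S] A.V. Sil'nichenko, *Rate of convergence of greedy algorithms*, Math. Notes **76** (2004), 582–586.

[T1] V.N. Temlyakov, *Weak greedy algorithms*, Adv. Comput. Math. **12** (2000), 213–227.

[T2] V.N. Temlyakov, *Two lower estimates in greedy approximation*, IMI Preprint 2001:07, University of South Carolina.
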